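# Finite Sample Model Quality Without Prior Knowledge of the System

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the quality of a model identified with the quadratic prediction error criterion can be guaranteed from the data alone. The input is deterministic, and the model class is a compact, smooth family of stable linear predictors. The main bound holds for a finite sample, for every plant and every stationary Gaussian noise. It uses no information on the order, poles, gain or noise variance of the system, which need not belong to the model class. For a stable finite order system that satisfies the usual regularity conditions, and a noise-like input, the bound differs by $o_P(1/N)$ from the exact quantile of the excess cost. At confidence $1-\delta$, not knowing the system can cost an additional term of order $(N\delta^2)^{-2}$, and this is unavoidable up to logarithms. Bounds that tend to zero on all stable finite order systems exist for every bounded input that is persistently exciting of all orders. For every nonzero multisine they fail to exist, even with a one-parameter model. The constant in the main bound depends only on the model class and is not evaluated. A cruder bound has explicit constants and also covers noise started from rest.**

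***Index Terms*—Finite sample, model quality, persistence of excitation, prediction error methods, undermodeling.**

## I. Introduction

Let $\hat\theta_N$ minimize the mean squared prediction error $V_N(\theta)$ over $N$ data points, and let $\bar\theta_N$ minimize its expected value $\bar V_N(\theta)$. The loss caused by the finiteness of the sample is the *excess cost*

$$\mathcal E_N=\bar V_N(\hat\theta_N)-\bar V_N(\bar\theta_N).$$

Campi and Weyer [4] asked how large $\mathcal E_N$ is for a given $N$, whether the asymptotic theory can be trusted, and on what this depends. They showed that for every $N$ some stable system defeats the asymptotic theory, and concluded that additional information is needed. They then bounded $\mathcal E_N$ in terms of the order, pole radius, gain and noise variance of the true system. The user rarely knows these quantities.

We prove that, for Gaussian noise, the missing information can be taken from the record used for identification. A *certificate* is a bound on $\mathcal E_N$ that is computed from the data and holds with probability $1-\delta$ whatever the system is. The main result (Theorem 4.2) gives a test and a certificate for arbitrary stationary noise. When the test is passed, the certificate is the value predicted by the asymptotic theory plus a remainder. For regular systems and noise-like inputs, the test is passed with probability tending to one and the remainder is negligible (Theorem 4.3). Theorems 4.4 and 4.5 describe the limits set by the confidence level and by the input.

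Section I-A explains the mechanism, and Section I-B discusses earlier work. Sections II and III fix the setting, and Section IV states the results. The proofs are in the appendices.

### A. A Motivating Example

Let

$$y(t)=e(t)+\sqrt p\,\xi ,$$

where $\xi$ and the $e(t)$ are independent standard Gaussian variables. The second term is the limit of a first order noise process whose pole tends to one. Fit the model $\hat y(t,\theta)=\theta y(t-1)$. Then $\bar\theta_N=p/(1+p)$, whereas $\hat\theta_N\to p\xi^2/(1+p\xi^2)$. The excess cost does not tend to zero.

This failure leaves a trace. The periodogram at frequency zero is about $Np\xi^2$, and it stands out unless $|\xi|$ is of order $(Np)^{-1/2}$. At confidence $1-\delta$, a flat periodogram therefore excludes such a mode unless its power is at most about $1/(N\delta^2)$. A mode that weak changes the excess cost by about $p^2=(N\delta^2)^{-2}$.

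Two questions remain. The first is whether a system of high order can defeat the asymptotic theory without producing a peak. We show that it cannot, provided the asymptotic covariance is estimated in a suitable way. The second concerns the input. With the constant input used in [4], a random offset looks like the response of the plant, and we show that nothing can then be done.

### B. Relation to the Existing Literature

The bounds in [4] and [23] require prior bounds on the true system. Rates that match the asymptotic theory up to constants are proved in [19] for well specified, identifiable predictors, and in [24] for misspecified linear regression. They apply after a burn-in time that depends on unknown dependence or mixing coefficients. The reliability of the asymptotic theory is studied in [11], and estimation of the asymptotic covariance under undermodeling in [12]. Neither gives a finite sample guarantee that is uniform over systems.

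The methods of [5] and [8] need little knowledge of the noise distribution, but assume a correct model structure. With an input randomized by the user, [3] allows unmodeled dynamics and [6] allows almost arbitrary noise. The method of [7] detects undermodeling. These papers construct regions for parameters of the true system. Our object is the excess cost of a possibly misspecified predictor, noise model included.

The closest work is that of Pötscher and Preinerstorfer [17], [18], on Gaussian linear regression with fixed regressors and a correct mean. They determine when the size of autocorrelation robust tests can be controlled over all noise spectra. The obstruction is that certain trigonometric sequences lie in the span of the regressors. The same obstruction underlies Theorem 4.5. Here, however, the mean is unrestricted, the predictor may depend on past outputs, and the bound must also tend to zero or be asymptotically exact.

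Several ideas are borrowed. The periodogram maximum is Fisher's statistic for hidden periodicities [9]. Inference from a single Gaussian observation is classical [22]. Estimating a variance from modulated copies of a statistic is the idea of orthogonal samples [20]; we modulate in frequency, whereas [20] modulates in time. We also use the large sieve argument of [10], the reproducing kernel thesis for Hankel operators [2], [21], and Gaussian interpolation as in [16].

## II. The Identification Setting

### A. The Data Generation Mechanism

The input $u$ is deterministic and known, with $u(t)=0$ for $t\le0$. The output is

$$y(t)=m(t)+v(t),\qquad t=1,\dots,N,$$

where $m$ is an *arbitrary* deterministic sequence. It includes the response of the plant and of its initial state. The noise $v$ is zero mean Gaussian, with $N\times N$ covariance matrix $\Sigma$. We distinguish three families.

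- A system is *stationary* if $v$ is stationary. Its spectral measure $F$, defined by $Ev(t+h)v(t)=\int \mathrm e^{\mathrm ih\omega}dF(\omega)$, is arbitrary.
- A system is *started from rest* if $v(t)=\sum_{k=0}^{t-1}h_ke(t-k)$, with $e$ standard white noise and arbitrary real $h_k$. This includes all systems covered by the theorems of [4].
- A stationary system is *classical* if $m=G_0u$ and $v=H_0e$, where $G_0$ and $H_0$ are rational and stable, $G_0$ is strictly causal, and $H_0$ has a stable inverse.

The positive results hold for the large families. The negative results hold even if validity is required only for classical systems.

### B. Model Class

Put $z(t)=(y(t),u(t))^T$ for $1\le t\le N$, and $z(t)=0$ otherwise. The prediction error and its gradient are defined for all $t\in\mathbb Z$ by

$$\epsilon(t,\theta)=\sum_{k\ge0}f_k(\theta)z(t-k),\qquad \psi(t,\theta)=\nabla_\theta\epsilon(t,\theta).$$

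The set $\Theta\subset\mathbb R^d$ is compact with nonempty interior. On its open $r_0$-neighborhood, the row vectors $f_k$ are three times continuously differentiable. They and their derivatives up to order three are bounded there by $C_0\rho^k$, with $\rho<1$.

This covers every compact set of models $y=(B/A)u+(C/D)w$ in which the zeros of $A$ and $C$ lie in the open unit disc. From now on, $C$ denotes a constant that depends only on $d,C_0,\rho,r_0$ and may change from line to line.

Let $w_k$ be the larger of $\sup_\Theta|f_k|$ and the Lipschitz constant of $f_k$ on $\Theta$, and put $\Lambda=\sum_kw_k<\infty$.

## III. The Identification Criterion

Let

$$V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta),\qquad \bar V_N(\theta)=EV_N(\theta),$$

and let $\hat\theta_N$ and $\bar\theta_N$ be minimizers over $\Theta$, the first chosen measurably. A *certificate at level $\delta$* for a family of systems is a statistic $\hat B_N\in[0,\infty]$ such that

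$$\Pr\{\mathcal E_N\le\hat B_N\}\ge1-\delta\quad\text{for every system in the family.}$$

It may depend on the data, the input, $N$, $\delta$ and the model class.

For a scalar or vector sequence $x$, define the norm

$$\|x\|_*=\max_{I,\omega}\ |I|^{-1/2}\Big|\sum_{t\in I}x(t)\mathrm e^{\mathrm i\omega t}\Big|,$$

where $I$ ranges over the subintervals of $\{1,\dots,N\}$. Our certificates use the following statistics:

- the *peak* $\hat\Phi=\|z\|_*^2$;
- the *power* $\hat P=N^{-1}\sum_t|z(t)|^2$, which is at most $\hat\Phi$ by Parseval's identity;
- the *curvature* $\hat\lambda=\inf_{\theta\in\Theta\setminus\{\hat\theta_N\}}2(V_N(\theta)-V_N(\hat\theta_N))/|\theta-\hat\theta_N|^2$;
- the distance $\hat r$ from $\hat\theta_N$ to the complement of $\Theta$.

## IV. Certificates of Model Quality

### A. A Certificate With Explicit Constants

*Theorem 4.1:* Let the system be stationary or started from rest, and let $0<\delta\le1/2$. Put

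$$\hat\beta=\frac{58\log(4/\delta)}{\delta}\sqrt{\frac{\hat\Phi}{N}},\qquad \hat\eta=\Lambda^2\hat\beta\big(\sqrt{\hat P}+\hat\beta\big).$$

With probability at least $1-\delta$,

$$\sup_\Theta|V_N-\bar V_N|\le\hat\eta\qquad\text{and}\qquad \mathcal E_N\le\min\{2\hat\eta,\ 2\hat\eta^2/\hat\lambda\}.$$

The second entry of the minimum is omitted if $\hat\lambda=0$.

*Proof:* See Appendix A. □

This is a counterpart of the two theorems of [4] in which nothing refers to the true system.

### B. An Asymptotically Exact Certificate

The asymptotic theory [15, Ch. 9] approximates $N\mathcal E_N$ by $\frac12Z^T\mathsf H^{-1}Z$. Here $\mathsf H$ is the Hessian of the criterion, and $Z$ is zero mean Gaussian with the covariance of $\sqrt N\nabla V_N(\bar\theta_N)$. The usual estimates of this covariance discard correlations at long lags, which we cannot assume to be small. We use lagged copies of the gradient instead.

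Let $L=\lceil\sqrt N\rceil$, and let $X(\theta)$ be the $L\times d$ matrix with rows

$$X_k(\theta)=\sqrt2\sum_{t\in\mathbb Z}\big[\psi(t+k,\theta)\epsilon(t,\theta)+\psi(t,\theta)\epsilon(t+k,\theta)\big]^T,\qquad L<k\le2L.$$

Let $c_u(h)=\sum_{1\le t,\,t+h\le N}u(t+h)u(t)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ onto the orthogonal complement of the vectors

$$\big(c_u(k+j)+c_u(k-j)\big)_{L<k\le2L},\qquad 0\le j\le N^{1/4}.$$

It removes the contribution of unmodeled plant dynamics. Put

$$M(\theta)=(LN)^{-1/2}\Pi X(\theta),\qquad \hat Q=M(\hat\theta_N)^TM(\hat\theta_N),\qquad \hat{\mathsf H}=V_N''(\hat\theta_N).$$

Let $\delta'=\delta(1-1/\log N)$. When $\hat{\mathsf H}$ is positive definite, let $\hat\chi$ be the $(1-\delta')$-quantile of $\frac12Z^T\hat{\mathsf H}^{-1}Z$ for $Z\sim\mathcal N(0,\hat Q)$. Finally, put

$$\ell=\log\frac N\delta,\qquad \hat\kappa=1+\frac{\hat\Phi}{\hat\lambda},\qquad \tau_1=\frac1{\sqrt N}+\frac1{N\delta^2},\qquad \tau_2=\frac1{N^{1/8}}+\frac1{\sqrt N\delta^2},$$

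with $\hat\kappa=\infty$ if $\hat\lambda=0$.

*Theorem 4.2:* There is a constant $C_*$, depending only on $d,C_0,\rho,r_0$, with the following property. Let $N\ge8$ and $0<\delta\le1/2$, and let the input be arbitrary. If the data pass the test

$$C_*\ell^5\hat\kappa^3\tau_1<\min\{1,\hat r\},\tag{1}$$

put

$$\hat B_N=\frac1N\Big(\sqrt{\hat\chi}+C_*\ell^5\hat\kappa^3\sqrt{\hat\Phi}\,\tau_2\Big)^2.\tag{2}$$

Otherwise put $\hat B_N=C_*\ell^5\hat\Phi\tau_1$. Then, for every stationary system, the following holds with probability at least $1-\delta$: $\mathcal E_N\le\hat B_N$ and, if (1) is satisfied,

$$\tfrac12(\hat\theta_N-\bar\theta_N)^T\hat{\mathsf H}(\hat\theta_N-\bar\theta_N)\le\hat B_N .$$

*Proof:* See Appendix A. □

Call the input *noise-like* if it is bounded, the limits $\lim_Nc_u(h)/N$ exist, and $\|u\|_*=O(N^a)$ for every $a>0$. Almost every realization of a bounded, zero mean i.i.d. sequence is noise-like, by Hoeffding's inequality and the union bound of Lemma C.2. So is its image under a stable rational filter. For a classical system and a noise-like input, $\bar V_N$ has a limit $\bar V_\infty$.

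*Theorem 4.3:* Fix $\delta\in(0,1/2]$, a classical system and a noise-like input. Assume that $\bar V_\infty$ has a unique minimizer, which is interior to $\Theta$ and has a positive definite Hessian. Let $B_N^\circ$ be the exact $(1-\delta)$-quantile of $\mathcal E_N$. Then (1) holds with probability tending to one, and the certificate of Theorem 4.2 satisfies

$$N(\hat B_N-B_N^\circ)\to0\quad\text{in probability.}$$

*Proof:* See Appendix A. □

The number $B_N^\circ$ is the best deterministic bound that could be quoted by someone who knows the system completely. To first order, nothing is lost by knowing only that the noise is stationary and Gaussian. The system need not belong to the model class.

### C. The Price of Confidence

With prior knowledge, the required number of data points grows only logarithmically in $1/\delta$ [4]. Without it, the powers of $\delta$ in Theorem 4.2 are necessary.

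*Theorem 4.4:* Let $u=0$ and $\hat y(t,\theta)=\theta y(t-1)$, $|\theta|\le1$. Let $N\ge2$, $\delta\le1/8$ and $p=3/(64N\delta^2)$. If $\hat B_N$ is a certificate at level $\delta$ for the classical systems and $y$ is standard white noise, then

$$\Pr\big\{\hat B_N\ge\tfrac14\min\{p,p^2\}\big\}\ge\tfrac12 .$$

The same holds with any other estimator in place of $\hat\theta_N$.

*Proof:* See Appendix B. □

In this example $\hat\Phi=O_P(\log N)$ and $\hat Q=O_P(1)$, while $\hat\lambda$ and $\hat r$ have positive limits. Either branch of Theorem 4.2 then gives a certificate of order $1/N+\min\{p,p^2\}$, up to a power of $\ell$. Thus, up to logarithms, the rate $1/N$ can be certified here if and only if $N$ is at least of order $\delta^{-4}$.

### D. The Role of the Input

The input is *persistently exciting of all orders* if, for every $n$,

$$\liminf_{N\to\infty}\lambda_{\min}\Big(\frac1N\sum_{t=1}^N\varphi_n(t)\varphi_n(t)^T\Big)>0,\qquad \varphi_n(t)=(u(t),\dots,u(t-n))^T.$$

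A *multisine* is a finite sum of sinusoids for $t\ge1$. Constant and periodic inputs are examples.

*Theorem 4.5:* Let $0<\delta<1/2$.

a) Let $u$ be bounded and persistently exciting of all orders. For every model class of Section II-B, there are certificates at level $\delta$ for the stationary systems such that $\hat B_N=O_P(\sqrt{\log N/N})$ for every classical system. If in addition $1/\hat\lambda=O_P(1)$, then $\hat B_N=O_P(\log N/N)$.

b) Let $u$ be a nonzero multisine, and let $\hat y(t,\theta)=\theta u(t-1)$, $|\theta|\le1$. No sequence of certificates at level $\delta$ for the classical systems tends to zero in probability for every FIR plant with white noise. The same holds with any other estimator in place of $\hat\theta_N$.

*Proof:* See Appendix B. □

Suppose that $u$ is a typical realization of a nonzero, bounded, stationary ergodic process. If the spectral measure of that process has infinite support, a) applies by the ergodic theorem. If the support is finite, $u$ is a multisine. For such inputs, *vanishing certificates exist for all model classes if and only if the input is persistently exciting of all orders*.

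Excitation plays no role in the bounds of [4], where the system class is known. It becomes decisive once the user has to verify model quality from the data.

## V. Conclusion and Discussion

No sample size makes the asymptotic theory valid for all stable systems. For stationary Gaussian noise, however, the record itself can show that the theory applies. The resulting bound is valid for every system and, for regular systems with noise-like inputs, exact to first order. The price is a polynomial dependence on the confidence level.

There are three main limitations. Gaussianity is used in an essential way. Only Theorem 4.1 covers noise started from rest. Finally, $C_*$ can be traced through the proofs but has not been evaluated, and the exponent $1/8$ and the logarithms have not been optimized. We do not claim that (2) is numerically useful for short records.

## Appendix A: Proofs of the Main Theorems

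The Gaussian inequalities (G1)–(G4) and the lemmas used here are in Appendices C and D. Write $\mu=Ez$ and

$$R_{jk}=\frac1N\sum_{t=1}^Nz(t-j)z(t-k)^T,\qquad\text{so that}\qquad V_N=\sum_{j,k\ge0}f_jR_{jk}f_k^T .$$

For a function $g$ of $\theta$, let $\|g\|_\Theta$ be the largest of its Lipschitz constant on $\Theta$ and the suprema over $\Theta$ of its derivatives of orders $0$ to $3$. For any matrices $T_{jk}$,

$$\Big\|\sum f_jT_{jk}f_k^T\Big\|_\Theta\le C\sum\rho^{j+k}\|T_{jk}\|_F.\tag{3}$$

Since $\|R_{jk}\|_F\le\hat P$, this gives $\|V_N\|_\Theta\le C\hat\Phi$. With $D=V_N-\bar V_N$ and $\Delta=\hat\theta_N-\bar\theta_N$, the definition of $\hat\lambda$ gives

$$0\le\mathcal E_N\le D(\bar\theta_N)-D(\hat\theta_N)-\tfrac12\hat\lambda|\Delta|^2.\tag{4}$$

*Proof of Theorem 4.1:* Put $x=\log(4/\delta)\ge2$, $\beta=2\mathrm ex\sqrt{\|\Sigma\|/N}$ and $\bar P=E\hat P$. By Lemma C.1, with probability at least $1-\delta/2$,

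$$Y:=\sum w_jw_k\|R_{jk}-ER_{jk}\|_F\le\Lambda^2\beta\sqrt{\bar P},\qquad \bar P\le\hat P+\beta\sqrt{\bar P}.$$

These imply

$$Y\le\Lambda^2\beta(\sqrt{\hat P}+\beta).\tag{5}$$

By Lemma C.4, $\|\Sigma\|^{1/2}\le10.6\,\hat\Phi^{1/2}/\delta$ with probability at least $1-\delta/2$. Then $\beta\le\hat\beta$, and so $Y\le\hat\eta$. Finally, $|D|\le Y$ and $D$ is $2Y$-Lipschitz on $\Theta$, so (4) gives $\mathcal E_N\le\min\{2Y,2Y^2/\hat\lambda\}$. ∎

We need one more deterministic bound. Let a check denote the Fourier transform of a sequence. The $X_k(\theta)$ are the coefficients of $2\,\mathrm{Re}(\overline{\check\epsilon}\,\check\psi^T)$ with respect to the orthonormal functions $\sqrt2\cos k\omega$. Since $|\check z|^2\le N\hat\Phi$, Bessel's inequality gives

$$\|M(\theta)\|\le C\hat\Phi N^{1/4},\qquad \|M(\theta)-M(\theta')\|\le C\hat\Phi N^{1/4}|\theta-\theta'|.\tag{6}$$

*Proof of Theorem 4.2:* Put $\alpha=\delta/(7\log N)$, so that $\delta'+7\alpha=\delta$. Note that $1/\alpha\le7\ell/\delta$ and $2\le\log(1/\alpha)\le C\ell$.

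*Step 1: Splitting the noise.* Let $s$ be an $\alpha$-quantile of $\hat\Phi$, so that $\Pr\{\hat\Phi<s\}\le\alpha\le\Pr\{\hat\Phi\le s\}$. Write $v=v_1+v_2$ as in Lemma C.5. Conditionally on $v_2$, the data come from a stationary system with noise $v_1$ and mean $\mu'=\mu+(v_2,0)^T$. Define

$$K=\max\{\|\Sigma_1\|,\|\mu'\|_*^2\},\qquad V^c=E[V_N\mid v_2],\qquad W=\sqrt N\,\nabla(V_N-V^c)(\bar\theta_N),$$

and let $Q$ be the conditional covariance of $W$. Both $K$ and $Q$ are functions of $v_2$.

*Step 2: The good event.* Each of the following five statements fails with probability at most $\alpha$.

(i) $s\le\hat\Phi$.

(ii) $\|v_1\|_*^2\le Cs\ell$, by Lemma C.2. Together with (i) and $\mu'=z-(v_1,0)^T$, this gives $K\le C\ell\hat\Phi$.

(iii) $\|V_N-V^c\|_\Theta\le C\ell K/\sqrt N$, by (3) and Lemma C.1 applied conditionally.

(iv) $\|V^c-\bar V_N\|_\Theta\le Cs\ell^4/(N\delta^2)$.

To see (iv), let $\sigma_2^2=Ev_2^2(t)$. The entries of $E[R_{jk}\mid v_2]-ER_{jk}$ consist of terms linear in $v_2$ and a centered quadratic term. By the spectral representation, each linear term has variance at most $\|\mu\|_*^2\sigma_2^2/N$. The quadratic term has $L^2$ norm at most $\sqrt3\sigma_2^2$. By Lemma C.5, the entries have $L^2$ norm at most $Cs\ell/(N\alpha^2)$. Now use (G3), the triangle inequality and (3).

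(v) $Q\preceq M(\bar\theta_N)^TM(\bar\theta_N)+s_1^2I$, where $s_1^2=CK^2\ell^3N^{-1/4}$.

To see (v), write $X=X(\bar\theta_N)$. Let $\Pi'$ project onto the vectors in the range of $\Pi$ that are orthogonal to the columns of $E[X\mid v_2]$. With $\Xi=X-E[X\mid v_2]$, we have $X^T\Pi X\succeq X^T\Pi'X=\Xi^T\Pi'\Xi$. Apply Lemma D.2 conditionally.

For a positive definite $\mathsf H$, write $|x|_{\mathsf H}=(x^T\mathsf H^{-1}x/2)^{1/2}$. The matrix $\bar{\mathsf H}=\bar V_N''(\bar\theta_N)$ is deterministic. If it is positive definite, let $\zeta$ be the $(1-\delta'-\alpha)$-quantile of $|Z|_{\bar{\mathsf H}}$ for $Z\sim\mathcal N(0,Q)$. By Lemma D.1, applied conditionally, the following then fails with probability at most $\delta'+2\alpha$.

(vi) $W$ is within distance $\varepsilon=CK\alpha^{-1/2}N^{-1/4}$ of $\{x:|x|_{\bar{\mathsf H}}\le\zeta\}$.

With probability at least $1-\delta$, all these statements hold. The rest of the proof takes place on this event. By (i)–(iv),

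$$\|D\|_\Theta\le C\ell^4\hat\Phi\tau_1.$$

In view of (4), this settles the case in which (1) fails.

*Step 3: Localization.* Assume (1), with $C_*$ large. By (4), $|\Delta|\le C\ell^4\hat\kappa\tau_1<\hat r$. The segment from $\bar\theta_N$ to $\hat\theta_N$ is therefore interior to $\Theta$, and

$$\nabla V_N(\hat\theta_N)=0,\qquad \nabla\bar V_N(\bar\theta_N)=0,\qquad \hat{\mathsf H}\succeq\hat\lambda I.$$

On the segment, $V_N''$ and $\bar V_N''$ differ from $\hat{\mathsf H}$ by at most $C\hat\Phi|\Delta|+C\|D\|_\Theta$. Hence they lie between $(1-\varrho)\hat{\mathsf H}$ and $(1+\varrho)\hat{\mathsf H}$, where $\varrho=C\ell^4\hat\kappa^2\tau_1\le1/2$. In particular, $\bar{\mathsf H}$ is positive definite.

Put $g=\nabla V_N(\bar\theta_N)$. Taylor's formula gives

$$(1-\varrho)\Delta^T\hat{\mathsf H}\Delta\le-g^T\Delta,\qquad \mathcal E_N\le\tfrac12(1+\varrho)\Delta^T\hat{\mathsf H}\Delta.$$

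Let $T=\max\{\mathcal E_N,\frac12\Delta^T\hat{\mathsf H}\Delta\}$. By the Cauchy–Schwarz inequality, $\sqrt T\le(1+C\varrho)|g|_{\bar{\mathsf H}}$. Moreover, $\sqrt Ng=W+\sqrt N\nabla(V^c-\bar V_N)(\bar\theta_N)$. Thus (iv) and (vi) yield

$$\sqrt{NT}\le(1+C\varrho)\zeta+C\hat\lambda^{-1/2}\big(\varepsilon+\ell^4\hat\Phi\tau_2\big).\tag{7}$$

*Step 4: Comparing the quantiles.* Put $s_2=\|M(\hat\theta_N)-M(\bar\theta_N)\|$. Hold the data and $v_2$ fixed, and let $\gamma,\gamma'$ be independent standard Gaussian vectors. By (v), the vector $M(\bar\theta_N)^T\gamma+s_1\gamma'$ has covariance at least $Q$. It differs from $M(\hat\theta_N)^T\gamma\sim\mathcal N(0,\hat Q)$ by a vector whose norm is at most $C\sqrt\ell(s_1+s_2)$ with probability $1-\alpha$. By (G1) and a union bound,

$$\zeta\le(1+C\varrho)\sqrt{\hat\chi}+C(\ell/\hat\lambda)^{1/2}(s_1+s_2).\tag{8}$$

We have $N^{1/4}\tau_1\le\tau_2$ and $N^{-1/4}\delta^{-1/2}\le(N^{-1/2}\delta^{-2})^{1/4}(N^{-1/8})^{3/4}\le\tau_2$. Using (6), we obtain

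$$\varepsilon+s_1+s_2\le C\ell^4\hat\kappa\hat\Phi\tau_2,\qquad \varrho\sqrt{\hat\chi}\le C\varrho(\ell/\hat\lambda)^{1/2}\hat\Phi N^{1/4}\le C\ell^5\hat\kappa^2\hat\lambda^{-1/2}\hat\Phi\tau_2 .$$

Insert these bounds in (7) and (8), and use $\hat\lambda^{-1/2}\hat\Phi\le(\hat\kappa\hat\Phi)^{1/2}$. The result is $\sqrt{NT}\le\sqrt{\hat\chi}+C\ell^5\hat\kappa^3\hat\Phi^{1/2}\tau_2$. ∎

*Proof of Theorem 4.3:* Here implied constants may depend on the system, the input and $\delta$. The norm $\|\Sigma\|$ is bounded and $\|\mu\|_*=O(\|u\|_*)$. By Lemma C.2, $\hat\Phi=O_P(N^a)$ for every $a>0$, and Appendix D applies with $K=O(N^a)$.

The matrices $ER_{jk}$ are uniformly bounded and converge. By (3) and Lemma C.1, $\|\bar V_N-\bar V_\infty\|_\Theta\to0$ and $\|D\|_\Theta=O_P(N^{-1/2})$. Hence $\bar\theta_N$ and $\hat\theta_N$ tend to the minimizer of $\bar V_\infty$, and $\hat{\mathsf H}$ tends to the Hessian $\mathsf H_\infty$ there. Strong convexity near this point and separation away from it show that $1/\hat\lambda$ and $1/\hat r$ are $O_P(1)$. By (4), $|\Delta|=O_P(N^{-1/2})$. It follows that (1) holds with probability tending to one, and that the remainder inside the square in (2) tends to zero.

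Let $W$ and $Q$ be as in Appendix D, with $\theta=\bar\theta_N$. By (G2), $Q$ is bounded, so it suffices to argue along subsequences on which $Q\to Q_\infty$. By Lemma D.1, $W$ tends in law to $Z\sim\mathcal N(0,Q_\infty)$. By Taylor's formula, $N\mathcal E_N$ tends in law to $\frac12Z^T\mathsf H_\infty^{-1}Z$. This law is either a point mass at zero or has a continuous, strictly increasing distribution function on $[0,\infty)$. So $NB_N^\circ$ tends to its $(1-\delta)$-quantile. The same is true of $\hat\chi$, provided $\hat Q\to Q_\infty$ in probability.

By (6), $M(\hat\theta_N)-M(\bar\theta_N)\to0$ in probability. By Lemma D.2, it remains to prove

$$\|\Pi EX(\bar\theta_N)\|^2=o(LN).\tag{9}$$

In the notation of the proof of that lemma, $EX_ka=\operatorname{tr}(J_kA\Sigma)+\mu^TJ_kA\mu$. The kernels of $A$ and $\Sigma$ decay exponentially and $k>L$, so the trace is $O(N\rho_1^L)$ for some $\rho_1<1$.

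Let $u_N$ be the input restricted to $[1,N]$, and let $\tilde\mu=(G_0u_N,u_N)^T$, without truncation at $N$. Then $\tilde\mu-\mu$ has bounded $\ell^1$ norm. By Bessel's inequality, replacing $\mu$ by $\tilde\mu$ changes the vector $(\mu^TJ_kA\mu)_k$ by $O(\sqrt N)$ in norm. By shift invariance,

$$\tilde\mu^TJ_kA\tilde\mu=\sum_{j\in\mathbb Z}\nu_jc_u(k+j),$$

where $\nu_j=\nu_{-j}$ decays exponentially and does not depend on $k$. The projection $\Pi$ annihilates the terms with $|j|\le N^{1/4}$, and the remaining terms are smaller than any power of $1/N$. Thus the left side of (9) is $O(N)$. ∎

## Appendix B: Proofs on Confidence and Excitation

A certificate for the classical systems remains valid when the noise is white noise plus a stationary Gaussian sinusoid. Indeed, adding a component with covariance $p\,r^{|h|}\cos\omega h$, $r<1$, to white noise gives a positive rational spectrum. For fixed $N$, as $r\to1$, the law of the data converges in total variation and $\bar V_N$ converges uniformly. The inequality $\Pr\{\mathcal E_N>\hat B_N\}\le\delta$ therefore passes to the limit.

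*Proof of Theorem 4.4:* Let $P_0$ be the law of white noise, and let $P_\pm$ be the law of $e(t)+\sqrt p\,\xi(\pm1)^t$. The covariance under $P_\pm$ dominates the identity and has determinant $1+Np$. Hence

$$dP_0/dP_\pm\le\sqrt{1+Np}\le1/(4\delta).$$

Under $P_\pm$, the excess cost of a parameter $\theta$ is

$$\mathcal E^\pm(\theta)=\frac{N-1}N(1+p)\Big(\theta\mp\frac p{1+p}\Big)^2.$$

Each event $\{\hat B_N<\mathcal E^\pm(\hat\theta_N)\}$ has $P_\pm$-probability at most $\delta$, and so $P_0$-probability at most $1/4$. Outside these two events,

$$\hat B_N\ge\max_\pm\mathcal E^\pm(\hat\theta_N)\ge\frac{p^2}{2(1+p)}\ge\frac14\min\{p,p^2\}.$$

No property of $\hat\theta_N$ was used. ∎

*Proof of Theorem 4.5 a):* We construct $\hat K$ such that $\Pr\{\|\Sigma\|\le\hat K\}\ge1-\delta/2$ for every stationary system, and $\hat K=O_P(\log N)$ for every classical one. Substituting $\hat K$ for $\|\Sigma\|$ in (5) then gives the certificate, as in Theorem 4.1.

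Let $\mathcal G_j$ be the set of causal rational filters whose numerator and denominator have degree at most $j$ in the backward shift $q^{-1}$, and whose poles have modulus at most $j/(j+1)$. Filters act on $\mathbb R^N$ with zero initial conditions, so they commute. Define

$$\|x\|_{(j)}=\|x\|_*+N^{-1/2}\max_{0\le k,k'\le2j+2}|\langle q^{-k}x,q^{-k'}u\rangle|,\qquad \hat d_j=\inf_{G\in\mathcal G_j}\|y-Gu\|_{(j)}.$$

Below, $C_j$ and $N_j$ depend only on $j$ and the input. We claim that, if $\Sigma\ne0$,

$$\Pr\{\hat d_j<s\}\le C_js\,\|\Sigma\|^{-1/2}\qquad\text{for }N\ge N_j.\tag{10}$$

Take a symmetric decomposition of $F$ as in Lemma C.3, and let $F_n$ have the largest mass $p$. Then $Np\ge\|\Sigma\|/(1+2\pi)$. Since $(F_n+F_{-n})/2\le F$, the noise is the sum of a process $v'$ with this spectral measure and an independent process. Regressing $v'$ on $\xi=v'(1)/\sqrt p$ gives

$$y=\xi b+y',\qquad b(t)=p^{-1/2}\int\cos((t-1)\omega)\,dF_n(\omega),$$

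where $\xi$ is standard Gaussian and independent of $y'$.

Let $U=1-2\cos(\omega_n)q^{-1}+q^{-2}$. We have

$$\|Ub\|_{\ell^1}\le C\sqrt p,\qquad \|b\|_*\ge\sqrt{Np}/\pi^2.\tag{11}$$

The first bound holds because $|b(t)|\le\sqrt p$, and $|Ub(t)|\le2\pi\sqrt p/N$ for $t\ge3$. For the second, Lemma C.3 gives

$$\frac{2Np}{\pi^2}\le E|\langle a_n,v'\rangle|^2\le2\sqrt p\,\Big|\sum_{h=0}^{N-1}\Big(1-\frac hN\Big)b(h+1)\mathrm e^{\mathrm ih\omega_n}\Big|\le2\sqrt{Np}\,\|b\|_*,$$

since the weighted sum is an average of partial sums.

Let $G,G'\in\mathcal G_j$, and write $G-G'=B/A$ with $A$ the product of the monic denominators. Let $x=\beta b-(B/A)u$ with $\beta\in\mathbb R$, so that

$$UBu=\beta AUb-AUx.$$

Let $c$ be the coefficient vector of $UB$, which has degree at most $2j+2$. Take the inner product of the last identity with $UBu$. Persistence of excitation, boundedness of $u$ and (11) give, for $N\ge N_j$,

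$$N|c|^2\le C_j|UBu|^2\le C_j|c|\big(|\beta|\sqrt p+\sqrt N\|x\|_{(j)}\big).$$

The $k$th coefficient of $1/U$ is at most $k+1$ in modulus, so the coefficients of $B$ are at most $C_j|c|$. Thus $\|(B/A)u\|_*\le|(B/A)u|\le C_j\sqrt N|c|$. Consequently,

$$|\beta|\sqrt{Np}/\pi^2\le\|\beta b\|_*\le C_j\big(\|x\|_{(j)}+|\beta|\sqrt{p/N}\big).$$

After increasing $N_j$, we obtain $|\beta|\sqrt{Np}\le C_j\|x\|_{(j)}$.

Now fix $y'$. If two values of $\xi$ both give $\hat d_j<s$, their difference $\beta$ admits an $x$ as above with $\|x\|_{(j)}<2s$. The set of such values therefore has diameter at most $C_js/\sqrt{Np}$. This proves (10).

With the constants of (10), put

$$\hat K^{1/2}=\min\{2^{j+1}C_j\hat d_j/\delta:\ 1\le j\le N,\ N_j\le N\},$$

where an empty minimum is infinite. By (10) and a union bound, $\hat K$ has the required coverage. For a classical system, $G_0\in\mathcal G_j$ for some $j$, and $\hat d_j\le\|v\|_{(j)}=O_P(\sqrt{\log N})$ by Lemma C.2. ∎

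*Proof of Theorem 4.5 b):* Suppose that such certificates exist. Let $\omega$ be a frequency present in $u$, and let $\mathcal T$ be the space of real sinusoids of that frequency. By polynomial interpolation, there are strictly causal FIR filters $G_s$ of a fixed order $n$, linear in $s\in\mathcal T$, such that $G_su(t)=s(t)$ for $t>n$.

Let $s_0\in\mathcal T$ be the component of $u(t-1)$ at frequency $\omega$. Let $s\in\mathcal T$ be a stationary Gaussian sinusoid of unit variance, independent of $e$. For small $\varepsilon>0$, let $P_\pm$ be the law of

$$y=\pm\varepsilon G_{s_0}u+s+e.$$

Conditionally on $s$, this output differs from $G_{s\pm\varepsilon s_0}u+e$ by a fixed, finitely supported sequence. The two laws on infinite sequences are thus equivalent. So $\hat B_N\to0$ in conditional probability, and hence in $P_\pm$-probability.

Under $P_\pm$, the minimizer $\bar\theta_N$ tends to $\pm\varepsilon$ times the ratio of the power of $s_0$ to that of $u$. For large $N$, an estimate of the wrong sign, or zero, has excess cost bounded away from zero. Validity of the certificate now implies

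$$P_+\{\hat\theta_N>0\}\ge1-\delta-o(1),\qquad P_-\{\hat\theta_N>0\}\le\delta+o(1).$$

On the other hand, $y=(s\pm\varepsilon s_0)+(e\pm\varepsilon(G_{s_0}u-s_0))$, and $G_{s_0}u-s_0$ is finitely supported. The total variation distance between $P_+$ and $P_-$ is therefore $O(\varepsilon)$, uniformly in $N$. For small $\varepsilon$ it is less than $1-2\delta$, a contradiction. No property of $\hat\theta_N$ was used. ∎

## Appendix C: Gaussian Inequalities and the Peak

We use four standard results.

**(G1)** [1] If $Z$ is a zero mean Gaussian vector, $Y$ is independent of $Z$, and $\mathcal K$ is convex and symmetric, then $\Pr\{Z+Y\in\mathcal K\}\le\Pr\{Z\in\mathcal K\}$.

**(G2)** (Poincaré's inequality, see [16].) For a polynomial $g$, $\operatorname{Var}g(v)\le\|\Sigma\|\,E|\nabla g(v)|^2$.

**(G3)** [13, Ch. 5] If $g$ is a scalar or vector valued polynomial of degree at most $n$ in Gaussian variables, then $\|g\|_{L^x}\le x^{n/2}\|g\|_{L^2}$ for $x\ge2$. We combine this with Markov's inequality: a variable exceeds $\mathrm e$ times its $L^x$ norm with probability at most $\mathrm e^{-x}$.

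**(G4)** [14, Lemma 1] If $T=\sum\lambda_i\gamma_i^2$, with $\lambda_i\ge0$ and independent standard Gaussian $\gamma_i$, then $\Pr\{T\le ET-x\}\le\exp(-x^2/(4\sum\lambda_i^2))$ for $x>0$.

*Lemma C.1:* Let $x\ge2$, $\beta=2\mathrm ex\sqrt{\|\Sigma\|/N}$ and $\bar P=E\hat P$. For any summable weights $w_k\ge0$, each of the inequalities

$$\sum w_jw_k\|R_{jk}-ER_{jk}\|_F\le\Big(\sum w_k\Big)^2\beta\sqrt{\bar P},\qquad |\hat P-\bar P|\le\beta\sqrt{\bar P}$$

holds with probability at least $1-\mathrm e^{-x}$.

*Proof:* By (G2), the variances of the entries of $NR_{jk}$ sum to at most $\|\Sigma\|(4E|y|^2+2|u|^2)\le4\|\Sigma\|N\bar P$. The same bound holds for the variance of $N\hat P$. Apply (G3) and the triangle inequality in $L^x$. ∎

*Lemma C.2:* For $N\ge2$ and $x\ge0$, $\Pr\{\|v\|_*^2>C\|\Sigma\|(\log N+x)\}\le\mathrm e^{-x}$.

*Proof:* By Bernstein's inequality for trigonometric polynomials, the maximum over $\omega$ is at most twice the maximum over a grid of $CN$ frequencies. There are at most $N^2$ intervals, and each normalized sum is Gaussian with variance at most $\|\Sigma\|$. Take a union bound. ∎

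For $n$ modulo $N$, put $\omega_n=2\pi n/N$ and $a_n=N^{-1/2}(\mathrm e^{\mathrm i\omega_nt})_{t=1}^N$. The $a_n$ are orthonormal. A *decomposition* of $F$ is a representation $F=\sum_nF_n$, where $F_n\ge0$ is supported on the arc $|\omega-\omega_n|\le\pi/N$. It is *symmetric* if $F_{-n}$ is the reflection of $F_n$. Splitting atoms at the endpoints equally gives a symmetric decomposition.

*Lemma C.3:* Let $v$ be stationary, and let $p_n$ be the mass of $F_n$ in a decomposition. Then

$$E|\langle a_n,v\rangle|^2\ge\frac4{\pi^2}Np_n,\qquad \|\Sigma\|\le(1+2\pi)N\max_np_n.$$

*Proof:* The first bound holds because $\sin^2(Nx/2)/(N\sin^2(x/2))\ge4N/\pi^2$ for $|x|\le\pi/N$. For the second, let $g(\omega)=\sum_tc_t\mathrm e^{\mathrm i(t-(N+1)/2)\omega}$, so that $c^T\Sigma c=\int|g|^2dF$. On each arc $I$,

$$\max_I|g|^2\le\frac N{2\pi}\int_I|g|^2+2\int_I|gg'|.$$

Sum over the arcs, and use $\int|g|^2=2\pi|c|^2$ and $\int|g'|^2\le2\pi(N/2)^2|c|^2$. ∎

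*Lemma C.4:* If the system is stationary or started from rest, and $\Sigma\ne0$, then $\Pr\{\hat\Phi\le s\}\le5.3\sqrt{s/\|\Sigma\|}$.

*Proof:* Let $\phi=\max_{I,\omega}|I|^{-1}E|\sum_{t\in I}v(t)\mathrm e^{\mathrm i\omega t}|^2$. We first show that $\|\Sigma\|\le8\mathrm e\phi$. In the stationary case this follows from Lemma C.3, since $(1+2\pi)\pi^2/4<8\mathrm e$.

For a system started from rest, $v(N-i)=\sum_{j\ge0}\Gamma_{ij}e(j+1)$ for $0\le i<N$. Here $\Gamma_{ij}=h_{N-1-i-j}$ for all $i,j\ge0$, and $h_k=0$ for $k<0$. Thus $\Gamma$ is a Hankel matrix and $\|\Sigma\|=\|\Gamma\|^2$. Bonsall's theorem [2], with the constant of [21, Th. 1.1], states that

$$\|\Gamma\|\le2\sqrt{\mathrm e}\,\sup_{|\lambda|<1}|\Gamma k_\lambda|,\qquad k_\lambda(i)=\sqrt{1-|\lambda|^2}\,\lambda^i .$$

With $r=|\lambda|$, we have $r^i=\sum_{n>i}(1-r)r^{n-1}$. The triangle inequality and Jensen's inequality give

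$$|\Gamma k_\lambda|\le\sqrt{1-r^2}\sum_{n\ge1}(1-r)r^{n-1}\sqrt{n\phi}\le\sqrt{2\phi},$$

as required.

For the maximizing pair $(I,\omega)$, the real or imaginary part of $|I|^{-1/2}\sum_Iy(t)\mathrm e^{\mathrm i\omega t}$ has variance at least $\|\Sigma\|/(16\mathrm e)$. Whatever its mean, it lies in $[-\sqrt s,\sqrt s]$ with probability at most $\sqrt{32\mathrm e/\pi}\sqrt{s/\|\Sigma\|}$. ∎

The next lemma is the key step. If a small peak is not too unlikely, the noise is the sum of a part with bounded covariance and a part of very small power.

*Lemma C.5:* Let the system be stationary, and suppose that $\Pr\{\hat\Phi\le s\}\ge\alpha$, where $0<\alpha\le1/2$. Then $\|\mu\|_*^2\le Cs/\alpha^2$. Moreover, on a suitable probability space, $v=v_1+v_2$ with $v_1,v_2$ independent, stationary and zero mean Gaussian, and

$$\|\Sigma_1\|\le37s,\qquad Ev_2^2(t)\le\frac{Cs\log(1/\alpha)}{N\alpha^2},$$

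where $\Sigma_1$ is the covariance matrix of $v_1$.

*Proof:* A real Gaussian variable with mean $b$, $|b|>2\sqrt s$, lies in $[-\sqrt s,\sqrt s]$ with probability at most $2\sqrt s/|b|$, whatever its variance. Applying this to the real coordinates of each sum in the definition of $\|z\|_*$ gives the bound on $\mu$.

By Lemma C.4, $\|\Sigma\|\le Cs/\alpha^2$, so we may assume $s>0$. Take a symmetric decomposition, and call $n$ *heavy* if $Np_n>5s$. Let $v_2$ have spectral measure $\sum_{\rm heavy}F_n$, and let $v_1$ have the remainder. Lemma C.3 gives $\|\Sigma_1\|\le37s$, and $Np_n\le Cs/\alpha^2$ for all $n$. It remains to show that the number $k$ of heavy indices is at most $C\log(1/\alpha)$.

Assume $k\ge1$. Let $v'$ have spectral measure $\sum_{\rm heavy}5s(Np_n)^{-1}F_n\le F$, and put $T=\sum_{\rm heavy}|\langle a_n,v'\rangle|^2$. By Lemma C.3, $ET\ge2ks$. By the same lemma and orthonormality, $T$ has the form in (G4) with all $\lambda_i\le37s$, so $\sum\lambda_i^2\le37s\,ET$. The output is distributed as $v'$ plus an independent vector. Therefore (G1) and (G4) give

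$$\alpha\le\Pr\Big\{\sum_{\rm heavy}|\langle a_n,y\rangle|^2\le ks\Big\}\le\Pr\{T\le ET/2\}\le\exp\Big(-\frac{ET}{16\cdot37s}\Big)\le\mathrm e^{-k/296}.\qquad∎$$

## Appendix D: Fluctuations of the Gradient

In this appendix, $N\ge8$ and the system is stationary with $\|\Sigma\|\le K$ and $\|\mu\|_*^2\le K$. No decay of correlations is assumed. Fix a deterministic $\theta\in\Theta$, and put

$$W=\sqrt N\big(\nabla V_N(\theta)-E\nabla V_N(\theta)\big),\qquad Q=\operatorname{Cov}W,\qquad \Xi=X(\theta)-EX(\theta).$$

By scaling, we take $K=1$ in the proofs. Then $|\mu(t)|\le1$ for all $t$.

*Lemma D.1:* Let $Z\sim\mathcal N(0,Q)$. For every Borel set $\mathcal A$ and every $\varepsilon>0$,

$$\Pr\{\operatorname{dist}(W,\mathcal A)>\varepsilon\}\le\Pr\{Z\notin\mathcal A\}+CK^2\varepsilon^{-2}N^{-1/2}.$$

*Proof:* Write $v=\Sigma^{1/2}\gamma$ with $\gamma$ standard Gaussian. Then

$$\sqrt NW_i=b_i^T\gamma+\gamma^TB_i\gamma-\operatorname{tr}B_i,$$

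where $|b_i|\le C\sqrt N$, and $B_i$ is symmetric with $\|B_i\|\le C$. Put $\Gamma_{ij}=N^{-1}(b_i+2B_i\gamma)^T(b_j+B_j\gamma)$. Gaussian integration by parts gives $E[W_jg(W)]=\sum_iE[\Gamma_{ij}\partial_ig(W)]$ for smooth $g$ with bounded derivatives. Also $E\Gamma_{ij}=Q_{ij}$, and $\operatorname{Var}\Gamma_{ij}\le C/N$ by (G2).

By mollification, choose a smooth $f$ with values in $[0,1]$ that is zero on $\mathcal A$, is one at distance more than $\varepsilon$ from $\mathcal A$, and has second derivatives at most $C/\varepsilon^2$. Take $Z$ independent of $W$, and put $W_\tau=\sqrt\tau W+\sqrt{1-\tau}Z$. Then

$$\Big|\frac d{d\tau}Ef(W_\tau)\Big|=\frac12\Big|\sum_{i,j}E\big[(\Gamma_{ij}-Q_{ij})\partial_{ij}f(W_\tau)\big]\Big|\le\frac C{\varepsilon^2\sqrt N}.$$

Integrate over $0<\tau<1$. ∎

*Lemma D.2:* Let $\Pi'$ be a deterministic orthogonal projection of $\mathbb R^L$ whose kernel has dimension at most $N^{1/4}+d+1$. For $x\ge2$, with probability at least $1-\mathrm e^{-x}$,

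$$\big\|(LN)^{-1}\Xi^T\Pi'\Xi-Q\big\|\le CK^2x^2N^{-1/4}\log N.$$

*Proof:* By polarization and (G3), it suffices to fix a unit vector $a\in\mathbb R^d$, put $\xi=\Xi a$, and prove

$$\big\|(LN)^{-1}|\Pi'\xi|^2-a^TQa\big\|_{L^2}\le CN^{-1/4}\log N.\tag{12}$$

We work in $\ell^2(\mathbb Z;\mathbb R^2)$, with bilateral shift $S$, and also write $\Sigma$ for the covariance operator of $z$. There is a self-adjoint convolution operator $A$, with exponentially decaying kernel of $\ell^1$ norm at most $C$, such that

$$z^TAz=2\sum_{t\in\mathbb Z}a^T\psi(t,\theta)\epsilon(t,\theta),\qquad X_ka=z^TJ_kAz,\qquad J_k=(S^k+S^{-k})/\sqrt2.$$

The difference $z^TAz-Na^T\nabla V_N$ consists of the terms with $t>N$ and has $L^2$ norm at most $C$. By (G2), $z^TAz$ and all the $X_ka$ have variance at most $CN$. Hence

$$|\operatorname{Var}(z^TAz)-Na^TQa|\le C\sqrt N.\tag{13}$$

*Step 1: The average variance.* For a bounded operator $T$, put

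$$\mathcal L(T)=2\operatorname{tr}(ATA\Sigma)+4\mu^TATA\mu.$$

Then $\operatorname{Var}(z^TAz)=\mathcal L(\Sigma)$ and $\operatorname{Var}(X_ka)=\mathcal L(J_k\Sigma J_k)$. We use the identity

$$J_k\Sigma J_k=\Sigma+\tfrac12\Sigma(S^{2k}+S^{-2k})+(J_k\Sigma-\Sigma J_k)J_k.\tag{14}$$

The last term equals $2^{-1/2}\sum_\pm(S^{\pm k}\Sigma S^{\mp k}-\Sigma)S^{\pm k}J_k$. By stationarity, an entry of $S^{\pm k}\Sigma S^{\mp k}-\Sigma$ vanishes unless one of its two time indices lies in the symmetric difference of $[1,N]$ and $[1,N]\pm k$. This set has at most $4L$ points. The operator therefore has rank at most $CL$ and norm at most $2$, so it contributes at most $CL$ to the trace in $\mathcal L$. The vectors $A\mu$ and $S^{\pm k}J_kA\mu$ have entries at most $C$ and norm at most $C\sqrt N$. The contribution to the second part of $\mathcal L$ is thus at most $C\sqrt{LN}$.

The average over $k$ of the middle term of (14) is $\Sigma\bar J$, where $\bar J$ has symbol $L^{-1}\sum_k\cos2k\omega$. This symbol has mean square $1/(2L)$. Hence $\|\bar J\Sigma\|_F\le C\sqrt{N/L}$. Since $|\check\mu|^2\le N$, also $|\bar J\mu|\le\sqrt{N/L}$. As $\bar J$ commutes with $A$, the Cauchy–Schwarz inequality gives $|\mathcal L(\Sigma\bar J)|\le CN/\sqrt L$.

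Combining these bounds with (13) yields

$$\big|(LN)^{-1}E|\xi|^2-a^TQa\big|\le CN^{-1/4}.\tag{15}$$

*Step 2: The projection.* For $c\in\mathbb R^L$, the symbol of $J_c=\sum_kc_kJ_k$ has mean square $|c|^2$. Therefore

$$|AJ_cz|^2\le CN|c|^2\|z\|_*^2.\tag{16}$$

By Lemma C.2, $(E\|z\|_*^4)^{1/2}\le C\log N$. The gradient of $c^T\xi$ with respect to $z$ is $2AJ_cz$, so (G2) gives $\|\operatorname{Cov}\xi\|\le CN\log N$. It follows that

$$0\le E|\xi|^2-E|\Pi'\xi|^2\le CN^{5/4}\log N.\tag{17}$$

*Step 3: Concentration.* The gradient of $|\Pi'\xi|^2$ is $4AJ_cz$ with $c=\Pi'\xi$. By (G2), (16) and (G3),

$$\operatorname{Var}|\Pi'\xi|^2\le CN\,(E|\xi|^4)^{1/2}(E\|z\|_*^4)^{1/2}\le CLN^2\log N.\tag{18}$$

Since $L$ is of order $\sqrt N$, (15), (17) and (18) imply (12). ∎

## References

[1] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

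[2] F. F. Bonsall, "Boundedness of Hankel matrices," *J. London Math. Soc. (2)*, vol. 29, pp. 289–300, 1984.

[3] M. C. Campi, S. Ko, and E. Weyer, "Non-asymptotic confidence regions for model parameters in the presence of unmodelled dynamics," *Automatica*, vol. 45, pp. 2175–2186, 2009.

[4] M. C. Campi and E. Weyer, "Finite sample properties of system identification methods," *IEEE Trans. Automat. Contr.*, vol. 47, pp. 1329–1334, 2002.

[5] ——, "Guaranteed non-asymptotic confidence regions in system identification," *Automatica*, vol. 41, pp. 1751–1764, 2005.

[6] ——, "Non-asymptotic confidence sets for the parameters of linear transfer functions," *IEEE Trans. Automat. Contr.*, vol. 55, no. 12, 2010.

[7] A. Carè, M. C. Campi, B. Cs. Csáji, and E. Weyer, "Facing undermodelling in Sign-Perturbed-Sums system identification," *Syst. Control Lett.*, vol. 153, 2021.

[8] B. Cs. Csáji, M. C. Campi, and E. Weyer, "Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models," *IEEE Trans. Signal Process.*, vol. 63, pp. 169–181, 2015.

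[9] R. A. Fisher, "Tests of significance in harmonic analysis," *Proc. Roy. Soc. London A*, vol. 125, pp. 54–59, 1929.

[10] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

[11] S. Garatti, M. C. Campi, and S. Bittanti, "Assessing the quality of identified models through the asymptotic theory—When is the result reliable?," *Automatica*, vol. 40, pp. 1319–1332, 2004.

[12] H. Hjalmarsson and L. Ljung, "Estimating model variance in the case of undermodeling," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 1004–1008, 1992.

[13] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

[14] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, pp. 1302–1338, 2000.

[15] L. Ljung, *System Identification—Theory for the User*, 2nd ed. Upper Saddle River, NJ: Prentice-Hall, 1999.

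[16] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge, U.K.: Cambridge Univ. Press, 2012.

[17] B. M. Pötscher and D. Preinerstorfer, "Controlling the size of autocorrelation robust tests," *J. Econometrics*, vol. 207, pp. 406–431, 2018.

[18] ——, "Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing," arXiv:1708.08688, 2019.

[19] C. Stamouli, I. Ziemann, and G. J. Pappas, "Rate-optimal non-asymptotics for the quadratic prediction error method," arXiv:2404.07937, 2024.

[20] S. Subba Rao, "Orthogonal samples for estimators in time series," arXiv:1611.00398, 2016.

[21] S. Treil, "A remark on the reproducing kernel thesis for Hankel operators," arXiv:1201.0063.

[22] M. M. Wall, J. Boen, and R. Tweedie, "An effective confidence interval for the mean with samples of size one and two," *Amer. Statist.*, vol. 55, pp. 102–105, 2001.

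[23] E. Weyer and M. C. Campi, "Non-asymptotic confidence ellipsoids for the least-squares estimate," *Automatica*, vol. 38, pp. 1539–1547, 2002.

[24] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, "The noise level in linear regression with dependent data," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.
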